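# Perpetual Rotation of Deep Linear Networks Beyond the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Beyond the edge of stability, gradient descent (GD) on a deep linear network is usually described as a period-two oscillation of the singular values, with balanced layers and stationary singular vectors. We show that a different state appears when two singular values become unstable together. At every depth $L\ge3$, just past the threshold, GD has an attracting *rotating wave*. On it the singular vectors turn forever, the layers stay unbalanced, and every hidden representation rotates through an unbounded angle, although training has no noise. We compute the amplitudes and speeds to leading order. If the top singular value is repeated, the loss and all singular values converge while the weights keep moving. In that case, for $L\ge4$, we also prove that GD selects the wave. A scaled identity initialization leads to the familiar two-cycle, but almost every sufficiently small perturbation of it leads to perpetual rotation.

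## 1 Introduction

A minimum is linearly stable for GD with learning rate $\eta$ only if its largest Hessian eigenvalue is at most $2/\eta$. Neural networks are routinely trained at this limit, the edge of stability (EOS) (Cohen et al., 2021). When even the flattest minimum violates it, the basic question is what GD converges to instead.

Ghosh et al. (2025) studied this question for deep linear networks (DLNs). Their iterates lie on an invariant set where all singular vectors agree with those of the target. There, the top $p$ singular values oscillate with period two, $p$ is set by $\eta$, and the oscillation balances the layers. They left the behavior of the singular vectors open.

For $p=1$ their picture is robust near the threshold. MacDonald and Vidal (2026) proved local convergence to a two-cycle when the top singular value is simple. For two layers, however, Hofmann (2026) showed that the aligned cycle becomes unstable when the top two singular values are close. Neither result identifies the limit of GD when several features are unstable.

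We identify it at the onset of rank-two oscillation, with no alignment or balancedness assumption.

- **Singular Vectors Rotate Forever.** For every $L\ge3$, an open set of initializations converges to a rotating wave. At relative distance $\varepsilon$ beyond the threshold, the singular vectors turn at a speed of order $\varepsilon^{1/2}$, and the balancing gap stays at order $\varepsilon^{1/2}$.
- **Representations Drift Without Noise.** Hidden layer $\ell$ rotates at a speed proportional to $m_\ell(m_\ell-1)\varepsilon^{3/2}$, where $m_\ell=\ell(L-\ell)$. The weights therefore keep moving over distances of order one, however small $\varepsilon$ is.
- **Rotation Is the Generic Outcome.** For $L\ge4$ and a repeated top singular value, almost every trajectory that approaches the aligned two-cycle ends on a rotating wave.

Appendix A discusses related work, and Appendix B contains the proofs.

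## 2 Notation and Problem Setup

**Notation.** We identify $x+iy$ with $\begin{pmatrix}x&-y\\y&x\end{pmatrix}$ and put $K=\operatorname{diag}(1,-1)$. Every real $2\times2$ matrix is uniquely $Z+SK$ with $Z,S\in\mathbb C$, and $KZ=\bar ZK$. The matrix $e^{i\phi}K$ is the reflection in the line at angle $\phi/2$. On $2\times2$ matrices we use half the Frobenius inner product, so $\|Z+SK\|^2=|Z|^2+|S|^2$. We write $\operatorname{av}$ for the average over $\ell=1,\dots,L$, and set
$$k_\ell=\ell-\tfrac{L+1}2,\qquad \nu=\operatorname{av}k^2=\tfrac{L^2-1}{12},\qquad n_\ell=k_\ell/\sqrt\nu .$$

**Deep Matrix Factorization Loss.** With $W_\ell\in\mathbb R^{d\times d}$ and $W_{j:i}=W_j\cdots W_i$, let
$$f(\Theta)=\tfrac12\|W_{L:1}-M\|_F^2,\qquad \Theta=(W_1,\dots,W_L).$$
By orthogonal changes of basis and a rescaling, we take $M=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_1+\sigma_2=2$. We fix $d\ge2$ and $1>\sigma_3\ge\dots\ge\sigma_d>0$.

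**Optimization.** GD is the map $F(\Theta)=\Theta-\eta\nabla f(\Theta)$. It commutes with the *hidden rotations* $W_\ell\mapsto O_\ell W_\ell O_{\ell-1}^\top$, where the $O_\ell$ are orthogonal and $O_0=O_L=I$. For an arbitrary fixed $C_0$, we assume
$$\eta=\frac{2(1+\varepsilon)}L,\qquad 0\le\sigma_1-\sigma_2\le C_0\varepsilon ,\tag{1}$$
and write $h=\sqrt\varepsilon$. The rank-two regime of Ghosh et al. requires $\eta L\sigma_2^{2-2/L}>2$, which forces $\sigma_1-\sigma_2<2\varepsilon$. So (1) includes all of that regime near its onset. Constants in $O(\cdot)$ depend only on $L,C_0,\sigma_3,\dots,\sigma_d$.

**Constants.** Define
$$\kappa=(L-1)^2,\quad \gamma=\tfrac{(L-1)(L-2)}3,\quad a=2\kappa-\gamma,\quad b=\tfrac{2(L-1)(L-5)}3,\quad B=\tfrac{2(4L^2-1)}{15},\quad \omega=8\sqrt\nu .$$
For $L\ge3$, let $\rho$ be the unique root in $(0,1)$ of
$$\pi(x)=2x^2-(2a-b)x+2\gamma+B-b,$$
and put $\theta_*=(2\rho^2+b\rho+2\gamma)^{-1/2}$. Lemma 2 shows that both are well defined.

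## 3 Deep Matrix Factorization with Two Unstable Singular Values

### 3.1 Analytical Tools

In this subsection $d=2$. Lemma 5 shows that the other singular directions decouple.

#### 3.1.1 A Normal Form Without Alignment

We split a perturbation of $(I,\dots,I)$ into a part $E$ common to all layers and a symmetric imbalance $p$:
$$E=\mu+i\theta+SK,\qquad p_\ell=n_\ell TK+p^\perp_\ell,\qquad p_\ell^\perp=y_\ell+\zeta_\ell K .$$
Here $\mu,\theta,y_\ell\in\mathbb R$ and $S,T,\zeta_\ell\in\mathbb C$, with $\operatorname{av}y=\operatorname{av}\zeta=\operatorname{av}(n\zeta)=0$. Gradients refer to the squared norm $\|E\|^2+|p|^2$, where $|p|^2=\operatorname{av}\|p_\ell\|^2$. Put
$$s=|S|^2,\qquad z=|T|^2,\qquad u+iv=T\bar S,\qquad \Sigma(E,p)=(-E,p),$$
and write $M=I+L\varepsilon\delta K$, so that $\delta$ is bounded.

**Proposition 1 (Normal Form).** *Modulo hidden rotations, networks near $(I,\dots,I)$ have smooth coordinates $(E,p)$, with $W_\ell=I+h(E+p_\ell)+O(h^2)$, in which*
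$$F=\Sigma\circ\exp(h\mathcal X_1+h^2\mathcal X_2)+O(h^3).$$
*The estimate holds with all derivatives on bounded sets. The fields $\mathcal X_1=(\nabla_EU,-\nabla_pU)$ and $\mathcal X_2=(\nabla_E\Psi,-\nabla_p\Psi)$ commute with $\Sigma$. Here $U=\omega\theta v$, and $\Psi$ is the polynomial (6). On $p^\perp=0$,*
$$\begin{aligned}\Psi={}&\mu^2+\theta^2+s+4(L-1)\delta\mu\operatorname{Re}S-a(\mu^4+6\mu^2s+s^2)-\gamma\theta^4\\&-2\kappa\mu^2\theta^2-b\theta^2s-B(v^2+\theta^2z)+2(u^2+\mu^2z).\end{aligned}\tag{2}$$

The leading field $\mathcal X_1$ vanishes on aligned networks, which is why an aligned analysis cannot detect it. It fixes $(\mu,p^\perp)$ and moves the other variables like a spinning top:
$$\dot\theta=\omega v,\qquad \dot S=-i\omega\theta T,\qquad \dot T=-i\omega\theta S.\tag{3}$$

#### 3.1.2 Growth of Handedness

System (3) conserves $H=\theta^2-s$, $J=s+z$ and $u$, and its orbits with $H>0$ are periodic. Averaging $\mathcal X_2$ over these orbits gives the *averaged flow* of the conserved quantities, in the slow time $\varepsilon t$.

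We call $u/J\in[-\frac12,\frac12]$ the *handedness*. When it is zero, $S$ oscillates along a line. When it is $\pm\frac12$, we have $T=\pm S$, and $S$ moves uniformly on a circle.

**Proposition 2 (Monotone Handedness).** *The set $\mu=0$, $p^\perp=0$ is invariant under the averaged flow. On it, while $H>0$, the quantity $|u|/J$ is strictly increasing unless it equals $0$ or $\frac12$.*

Thus the instability converts back-and-forth motion into rotation.

### 3.2 Main Results

**Theorem 1 (Attracting Rotating Waves).** *Let $L\ge3$, assume (1), and let $\varepsilon>0$ be sufficiently small. There is a nonempty open set $\mathcal B$ of initializations with the following property. For each trajectory from $\mathcal B$, there are signs $\varsigma,\varsigma'\in\{\pm1\}$, real sequences $\phi_t,\chi_{\ell,t}$, and fixed orthogonal matrices $O_\ell$ such that (i)–(iii) hold for all large $t$ and all $1\le\ell<L$.*

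*(i) The residual rotates:*
$$W_{L:1}(t)-M=\varsigma'(-1)^tL\theta_*\sqrt\varepsilon\,\big[(i+\sqrt\rho\,e^{i\phi_t}K)\oplus0\big]+O(\varepsilon),$$
$$\phi_{t+2}-\phi_t=2\varsigma\omega\theta_*\sqrt\varepsilon+O(\varepsilon).$$
*Its entries outside the leading $2\times2$ block tend to zero exponentially.*

*(ii) The layers stay unbalanced:*
$$\|W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top\|_2=2\theta_*\sqrt{\rho\varepsilon/\nu}+O(\varepsilon).$$

*(iii) Every hidden representation drifts:*
$$W_{\ell:1}(t)=O_\ell\,(e^{i\chi_{\ell,t}}\oplus I)\,M^{\ell/L}+O(\sqrt\varepsilon),$$
$$\chi_{\ell,t+2}-\chi_{\ell,t}=\varsigma\,\frac{4m_\ell(m_\ell-1)}{L^2-1}\,\rho\,\omega\theta_*^3\,\varepsilon^{3/2}+O(\varepsilon^2),\qquad m_\ell=\ell(L-\ell).$$

*If $\sigma_1=\sigma_2$, then the ordered singular values of $W_{L:1}(t)$ converge. The loss also converges, to $L^2\theta_*^2(1+\rho)\varepsilon+O(\varepsilon^{3/2})$.*

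By (i), the top two singular values are $1\pm L\theta_*\sqrt{\rho\varepsilon}+O(\varepsilon)$. Their singular vectors exchange places at each step and lie along perpendicular axes that turn with $\phi_t/2$. The residual is confined to the top features, as Ghosh et al. predict, but alignment, balancing and period two all fail.

The next result concerns which state GD reaches.

**Theorem 2 (Almost-Sure Selection).** *Let $L\ge4$ and $\sigma_1=\sigma_2$, and let $\varepsilon>0$ be sufficiently small. GD has an aligned, balanced two-cycle*
$$W_1=\dots=W_L=x_\pm I_2\oplus\operatorname{diag}(\sigma_j^{1/L})_{j\ge3},\qquad x_\pm=1\pm\sqrt{\varepsilon/(2a)}+O(\varepsilon).$$
*This cycle has a neighborhood $\mathcal U$ such that Lebesgue-almost every initialization whose trajectory enters $\mathcal U$ belongs to $\mathcal B$.*

**Corollary 1 (Perturbed Identity Initialization).** *Let $L\ge4$ and $\sigma_1=\sigma_2$, and let $\varepsilon>0$ be sufficiently small. Initialize $W_\ell(0)=\alpha I+\tau G_\ell$, where the entries of the $G_\ell$ are independent and uniform on $[-1,1]$. For all but countably many $\alpha\in(0,\sigma_d^{1/L})$:*

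1. *If $\tau=0$, GD converges to the aligned two-cycle.*
2. *For every sufficiently small $\tau>0$, the initialization lies in $\mathcal B$ with probability one.*
3. *For such $\tau$ and targets with $\sigma_1>\sigma_2$, it lies in $\mathcal B$ with probability tending to one as $\sigma_1-\sigma_2\to0$.*

The case $\tau=0$ is the balanced initialization of Ghosh et al. The rank-two oscillation that it produces here depends on exact alignment.

## 4 Worked Examples

**Size of the Effect.** To leading order, the aligned cycle has loss $L^2\varepsilon/(2a)$. Evaluating the formulas of Theorem 1 shows that the wave has a much larger loss.

| Depth | $\rho$ | Speed $\omega\theta_*$ | Loss of wave / loss of aligned cycle |
|---|---|---|---|
| $3$ | $0.533$ | $9.43$ | $46.8$ |
| $4$ | $0.435$ | $4.78$ | $13.1$ |
| $\to\infty$ | $1/5$ | $2.58$ | $5$ |

**Translation-Invariant Targets.** Suppose an invertible real circulant matrix attains its largest Fourier modulus at a single conjugate pair of frequencies. Then $\sigma_1=\sigma_2>\sigma_3$. So symmetry in the data can force the degeneracy assumed in Theorem 2.

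**Why Depth Two Is Different.** For $L=2$ we get $\pi(1)=0$ and $2+b+2\gamma=0$, so the formula for $\theta_*$ is singular. This can be checked exactly. With $M=I$ and $\eta=1$, GD maps $(W_1,W_2)=(I,I+R)$ to $(I+R',I)$, where $R'=-(I+R^\top)R$. If $R$ has rank one and $2\operatorname{tr}R=-\|R\|_F^2$, then $R'$ has the same rank, trace and norm. A whole family of constant-loss orbits therefore exists at the threshold itself.

## 5 Conclusion and Limitations

When two singular values cross the edge together, a DLN can settle into steady rotation of its singular vectors and hidden representations. For a repeated singular value, this motion is invisible in the loss curve and in the spectrum.

The results hold near the threshold, for full-rank square targets with two leading singular values. Theorem 1 covers an open set of targets. Almost-sure selection is proved only for $L\ge4$ and $\sigma_1=\sigma_2$, and only for trajectories that approach the aligned cycle. Selection at depth three, larger clusters of singular values, and nonlinear networks remain open. We report no simulations.

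---

# Appendix

## A Discussion on Related Work

**Matrix Factorization Beyond EOS.** Chen and Bruna (2023) and Ghosh et al. (2025) analyze period-two orbits. The closest later results are those of MacDonald and Vidal (2026) and Hofmann (2026). The former require a simple top Hessian eigenvalue, whereas here four eigenvalues are near $2/\eta$. The latter treats two layers with one oscillating mode. It locates the loss of alignment at $\eta(\sigma_1+\sigma_2)=2$ and finds complex multipliers beyond that point. An invariant circle also appears in a different problem, rank-one classification (arXiv:2612.29835).

**Reduced Descriptions of EOS.** The exchange between residual and imbalance in (3) is a matrix version of self-stabilization (Damian et al., 2023). Central flows describe time-averaged motion (Cohen et al., 2025; Berthier, 2026), and have been used to study broken conservation laws (Elosegui Borras and Arvanitidis, 2026). Our normal form uses the modified-loss idea of Barrett and Dherin (2021). Lemma 5 uses the gradient-flow projection, as in Arora et al. (2022).

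**Symmetry and Drift.** Pashakhanloo and Koulakov (2023) study representation drift caused by sampling noise. The drift in Theorem 1 is deterministic and linear in time. The competition between rotating and standing waves is classical (Golubitsky et al., 1988), and (3) is an integrable system of Nahm–Schmid type (Bielawski et al., 2017). We exclude unstable limits following the strategy of Lee et al. (2016).

## B Deferred Proofs

### B.1 Proof of Proposition 1

First use unscaled variables $W_\ell=I+E+p_\ell$, where $\operatorname{av}p=0$ and $p$ need not be symmetric. With $c=(E,p)$, GD is $c\mapsto c-\nabla\mathcal F$, where
$$\mathcal F=(1+\varepsilon)\|(W_{L:1}-M)/L\|^2.$$
Give $c$ and $h$ weight one, and let $O_j$ denote terms of weight at least $j$. Then
$$\frac{W_{L:1}-M}L=E+\Xi+[Y,E]+C_3+O_4 ,$$
where $C_3$ is cubic in $c$ and
$$Y=\operatorname{av}(kp),\qquad \Xi=\tfrac{L-1}2E^2+\tfrac1L\sum_{\ell>m}p_\ell p_m-\varepsilon\delta K .$$
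Put $\Gamma_\pm=EE^\top\pm E^\top E$. We obtain $\mathcal F=\|E\|^2+U+V+\mathcal F_4+O_5$, with
$$U=2\langle Y,\Gamma_-\rangle,\qquad V=2\langle E,\Xi\rangle,\qquad \mathcal F_4=\varepsilon\|E\|^2+\|\Xi+[Y,E]\|^2+2\langle E,C_3\rangle .$$
Under $\Sigma$, the term $U$ is even and $V$ is odd.

**Removing the Odd Terms.** Write $\partial=\Sigma\nabla$ and $\{g,g'\}=\langle\nabla g,\Sigma\nabla g'\rangle$. Then $D(\partial g)\partial g'+D(\partial g')\partial g=\partial\{g,g'\}$. Define
$$\mathcal P=\mathrm{id}+\tfrac12\partial\big(V+\mathcal F_4^{\rm odd}+\tfrac12\{U,V\}\big),\qquad \mathcal N=\mathrm{id}-\partial\big(U+\mathcal F_4^{\rm even}+\tfrac14\{V,V\}\big).$$
We have $\Sigma F=\mathrm{id}-\partial(U+V+\mathcal F_4)+O_4$ and $\Sigma\mathcal P\Sigma=2\,\mathrm{id}-\mathcal P$. Comparing terms of weights two and three gives $F\circ\mathcal P=\mathcal P\circ\Sigma\mathcal N+O_4$. Up to $O_4$, the map $\mathcal N$ is the time-one flow of $-\partial(U+\Psi)$, where
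$$\Psi=\mathcal F_4^{\rm even}+\tfrac14\{V,V\}+\tfrac14\{U,U\}.\tag{4}$$

**Removing Hidden Rotations.** At the origin, the hidden rotations span the skew-symmetric $p$. So $\mathcal P(\{p\text{ symmetric}\})$ is a local section of their action. Since $\nabla_pU=2k\Gamma_-$ is symmetric, one step leaves this section by $O_3$. The rotation that returns to it has size $O_3$, and it changes the other coordinates by $O_4$. It therefore suffices to compute (4) for symmetric $p$.

**Computing $\Psi$.** Put $P_\ell=\sum_{m\le\ell}p_m$ and
$$\mathcal D(E,p)=\operatorname{av}\|P_\ell E-EP_{\ell-1}\|^2.\tag{5}$$
Since $\operatorname{av}P_\ell=\operatorname{av}P_{\ell-1}=-Y$, we have
$$\nabla_EU=4[Y,E],\qquad\nabla_EV=2\Xi+(L-1)\Gamma_+,\qquad(\nabla_pV)_\ell=2(EP_{\ell-1}-P_\ell E-[Y,E]).$$
Hence
$$\tfrac14\{U,U\}=\nu\|\Gamma_-\|^2-4\|[Y,E]\|^2,\qquad \tfrac14\{V,V\}=\mathcal D-\|[Y,E]\|^2-\|\Xi+\tfrac{L-1}2\Gamma_+\|^2 .$$
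The part of $C_3$ that is odd in $E$ is
$$\tfrac\gamma2E^3+\operatorname{av}_\ell\Big(\sum_{j>m>\ell}p_jp_mE-P_\ell EP_{\ell-1}+E\sum_{\ell>j>m}p_jp_m\Big).$$
Over any index interval, the symmetric part of $2\sum_{j>m}p_jp_m$ is $(\sum p_j)^2-\sum p_j^2$. Therefore
$$2\langle E,C_3\rangle^{\rm even}=\tfrac\gamma2\langle E^2,\Gamma_+\rangle+\mathcal D-\operatorname{av}\langle\tfrac{L-1}2\Gamma_++k\Gamma_-,p^2\rangle,$$
$$\langle\Xi,\Gamma_+\rangle=\langle\tfrac{L-1}2E^2-\tfrac12\operatorname{av}p^2-\varepsilon\delta K,\Gamma_+\rangle .$$
Add the terms of (4), replace $c$ by $hc$, and divide by $h^4$. The result is
$$\begin{aligned}\Psi={}&\|E\|^2+(L-1)\delta\langle K,\Gamma_+\rangle+2\mathcal D-4\|[Y,E]\|^2+\nu\|\Gamma_-\|^2\\&-\langle\Gamma_-,\operatorname{av}(kp^2)\rangle-\tfrac{\kappa-\gamma}2\langle E^2,\Gamma_+\rangle-\tfrac\kappa4\|\Gamma_+\|^2 .\end{aligned}\tag{6}$$

Direct multiplication gives
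$$\Gamma_-=4i\theta SK,\qquad\Gamma_+=2(\mu^2+\theta^2+s)+4\mu SK,\qquad E^2=(\mu+i\theta)^2+s+2\mu SK,$$
$$[TK,E]=2iv-2i\theta TK,\qquad TKE+ETK=2u+2\mu TK .$$
The matrix $Y$ is $\sqrt\nu\,TK$ plus a real scalar, so $U=\omega\theta v$. When $p^\perp=0$,
$$P_\ell E-EP_{\ell-1}=\frac{k_\ell^2-3\nu}{2\sqrt\nu}[TK,E]+\frac{n_\ell}2(TKE+ETK).\tag{7}$$
The two coefficient sequences are orthogonal. Their mean squares are $(2L^2-3)/20$ and $1/4$, because $\operatorname{av}k^4=\nu(3L^2-7)/20$. Also $\operatorname{av}(kp^2)=0$ in this case. Substitution in (6) gives (2). ∎

The construction respects the symmetries of $f$. These include conjugation by $K$ and the reversal $\mathcal T:W_\ell\mapsto W_{L+1-\ell}^\top$. They send $(\theta,S,T)$ to $(-\theta,\bar S,\bar T)$ and $(-\theta,S,-T)$, respectively. If $\delta=0$, they also include conjugation by $e^{i\beta/2}$, which multiplies $(S,T,\zeta)$ by $e^{i\beta}$. In that case $\mathcal P$ also preserves the invariant plane on which all layers equal one complex number.

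### B.2 Proofs for the Averaged Flow

We work on $\{\theta>0,\ H>0\}$. Put
$$w=s-z,\qquad A=H+J,\qquad N=\mu^2+|p^\perp|^2,\qquad Z_\pm=(S\pm T)/2 .$$
By (3), $\mathcal X_1$ is $\omega\theta$ times the generator of the circle action $Z_\pm\mapsto e^{\mp i\phi}Z_\pm$ at fixed $(H,\mu,p^\perp)$. Let $\mathbb E$ denote the average over this action with weight proportional to $1/\theta$. The averaged flow is $\dot g=\mathbb E\,\mathcal X_2g$ for first integrals $g$ of $\mathcal X_1$. We use four facts.

- **(A1)** A half turn negates $(S,T)$ and fixes $\theta$. Hence functions that are odd in $(S,T)$ have mean zero.
- **(A2)** We have $\mathcal X_1s=2\omega\theta v$ and $\mathcal X_1(\theta v)=\omega(v^2-\theta^2w)$. Hence $\mathbb E\,\theta v=0$ and $\mathbb Ev^2=\mathbb E\,\theta^2w$.
- **(A3)** A quarter turn swaps $s$ and $z$, and the weight $(H+s)^{-1/2}$ decreases in $s$. Hence $\mathbb Ew\le0$. If $J\le2H$, the weight varies by a factor below $2$, so $\mathbb Es\ge J/3$.
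- **(A4)** We have $u=|Z_+|^2-|Z_-|^2$, $J=2|Z_+|^2+2|Z_-|^2$ and $w+2iv=4Z_+\bar Z_-$. Hence $\mathbb Ev^2>0$ unless $2|u|=J$.

**Lemma 1 (Transverse Directions).** *The set $N=0$ is invariant under the averaged flow. Consider a compact subset of it on which*
$$\mathbb E(1+2z-6as-2\kappa\theta^2)<0.\tag{8}$$
*Near this subset, $\dot N\le-cN$ for some $c>0$.*

*Proof.* Let $\Psi^{jm}$ be the part of $\Psi$ of degree $j$ in $\mu$ and degree $m$ in $p^\perp$. Then $\mathcal X_2N=2\sum(j-m)\Psi^{jm}$.

The term $\Psi^{10}$ is odd in $(S,T)$. So are the terms of $\Psi^{01}$ containing $\zeta$, by invariance under conjugation by $i$. By (5)–(7), the terms of $\Psi^{01}$ containing $y$ are multiples of $\theta v$. All of these have mean zero by (A1) and (A2), which proves invariance.

Next, $\mathbb E\Psi^{20}$ is $\mu^2$ times the left side of (8). Since $\mathbb E\Gamma_-=0$, we also have $\mathbb E\Psi^{02}=2\mathbb E\mathcal D(i\theta+SK,p^\perp)$. This form is positive definite. Indeed, $\det(i\theta+SK)=H>0$, so $\mathcal D=0$ and $P_0=0$ force every $P_\ell$ to vanish. The term $\Psi^{11}$ drops out, and the remaining terms are $O(N^{3/2})$. ∎

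**Proof of Proposition 2.** On $N=0$, differentiating (2) gives
$$\begin{aligned}\dot A&=4\,\mathbb E[\theta^2-2\gamma\theta^4-b\theta^2s+Bv^2-2u^2],\\ \dot J&=4\,\mathbb E[s-2as^2-b\theta^2s+B\theta^2z],\\ \dot u&=2u\,\mathbb E[1-2as+(B-b)\theta^2-2w].\end{aligned}\tag{9}$$
By (A4), this is a closed analytic system for $(H,J,u)$. Using $s=\theta^2-H$ and (A2), we obtain
$$(u/J)^{\textstyle\cdot}=\Upsilon\,\frac uJ,\qquad \Upsilon=\frac2J\Big[(2a+B+b)\,\mathbb Ev^2-(1+2aH+2J)\,\mathbb Ew\Big].\tag{10}$$
By (A3) and (A4), $\Upsilon>0$ unless $2|u|=J$. ∎

**Lemma 2 (The Wave Is a Sink).** *Let $L\ge3$. On $\{N=0,\ T=S\ne0\}$, the averaged flow strictly decreases a smooth area form. It has exactly one equilibrium there, $\theta=\theta_*$, $s=\rho\theta_*^2$. This equilibrium is linearly stable for the full averaged flow.*

*Proof.* We have
$$\pi(0)=B+2(L-1)>0,\qquad -\pi(1)=c_0:=\tfrac4{15}(L-2)(8L+1)>0 .$$
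So $\pi$ has one root $\rho$ in $(0,1)$, and $\pi'(\rho)<0$. Also $\Delta(x)=2x^2+bx+2\gamma$ is positive for $x\ge0$. This holds because $b\ge0$ for $L\ge5$, while $b^2<16\gamma$ for $L=3,4$.

On $T=S$, with $x=s/\theta^2\in(0,1)$, system (9) becomes
$$\dot A=4\theta^2[1-\theta^2\Delta(x)],\qquad \dot s=2s[1-\theta^2(2ax+b-B)].$$
Both brackets vanish exactly at the stated point. There, their Jacobian determinant in $(\theta^2,x)$ is $-\pi'(\rho)>0$. The change of variables $(\theta^2,x)\mapsto(A,s)$ preserves orientation, so the linearization has positive determinant.

The same system can be written as
$$\dot H/H=4[1-2\gamma H-(B+4\gamma)s+c_0s^2/H],\qquad \dot s/s=2[1+(B-b)H-(2a-B+b)s].$$
Here $2a-B+b=c_0+\Delta(1)>0$. Hence the divergence with respect to $dH\,ds/(Hs)$ is negative, and the equilibrium is a planar sink.

Near the equilibrium, a complete set of slow coordinates is $(H,|Z_+|,q,\mu,p^\perp)$, where $q=Z_-Z_+/|Z_+|$. The linearization is block triangular, and two blocks remain.

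For $q$, we have $\log(J/2u)=2|q|^2/|Z_+|^2+O(|q|^4)$. By (10) and (A4), its derivative is at most $-c|q|^2$.

For $(\mu,p^\perp)$, the left side of (8) equals $\theta_*^2[2\rho^2+(b+2-6a)\rho+2\gamma-2\kappa]$. This is negative since $b+4<6a$ and $\gamma<\kappa$, so Lemma 1 applies. ∎

**Lemma 3 (Trapping Region).** *Let $L\ge4$ and let $C_1$ be large. The flow (9) points strictly inward on the faces $J=2H$, $A=3/(4\kappa)$ and $A+J=C_1$ of*
$$\mathcal R=\{2|u|\le J\le2H,\quad A\ge3/(4\kappa),\quad A+J\le C_1\}.$$
*Condition (8) holds throughout $\mathcal R$.*

*Proof.* **The face $J=2H$.** The quadratic part of $(2\dot H-\dot J)/4$ is $2H-\mathbb Es>0$. The quartic part is
$$\mathbb E[6as^2-4\gamma\theta^4+b\theta^2s-3B\theta^2z+2Bv^2-4u^2].$$
By homogeneity, take $J=1$. Put $X=\mathbb E\theta^2\le1$ and $Q=\mathbb Ev^2\ge0$. By (A2),
$$\mathbb Es^2=\tfrac14+\tfrac Q2,\quad \mathbb E\theta^4=X+\tfrac Q2,\quad \mathbb E\theta^2s=\tfrac{X+Q}2,\quad \mathbb E\theta^2z=\tfrac{X-Q}2 .$$
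In the quartic part, the coefficient of $Q$ is positive, that of $X$ is negative, and $4u^2\le1$. So this part is at least
$$\tfrac32a-1-4\gamma-\tfrac32B+\tfrac b2=\tfrac1{10}(7L^2-25L+2)>0 .$$

**The lower face.** Since $2u^2\le J\theta^2$ and $2\gamma+b\ge0$,
$$\dot A\ge4\,\mathbb E\theta^2\,[1-2\gamma H-(2\gamma+b+1)J].$$
Both $2\gamma$ and $2\gamma+b+1$ are less than $4\kappa/3$, so $\dot A>0$ on this face.

**The upper face.** By (A2),
$$\tfrac14(\dot A+\dot J)\le\mathbb E(\theta^2+s)-\mathbb E[2\gamma\theta^4-(B-2b)\theta^2s+2as^2].$$
For $L\ge4$ we have $B-2b\le66/5<4\sqrt{a\gamma}$, so the last bracket is at least $c\theta^4$. Since $\theta^2\ge H\ge(A+J)/5$, the right side is negative for large $C_1$.

Finally, (A3) and $a-1\ge\kappa$ bound the left side of (8) by
$$1+2J-2aJ-2\kappa H\le1-2\kappa A\le-\tfrac12.\qquad∎$$

**Lemma 4 (Recurrence).** *Let $L\ge4$. Every internally chain transitive set of (9) in $\mathcal R$ is a single equilibrium. The equilibria are the point $\xi_0=\{J=0,\ H=1/(2\gamma)\}$, finitely many points with $u=0<J$, and the waves $T=\pm S$ given by Lemma 2 and symmetry.*

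*Proof.* On $J=0$ we have $\dot H=4H(1-2\gamma H)$, so $\xi_0$ is the only compact invariant subset of $\mathcal R\cap\{J=0\}$. At $\xi_0$, the ratio $\dot J/J$ tends to $\pi(0)/\gamma>0$. Thus $\xi_0$ is a repeller within any compact invariant subset of $\mathcal R$ containing it.

By Lemma 8(b) and Proposition 2, any other chain transitive set lies in one of the planes $u/J\in\{0,\pm\frac12\}$. It now suffices to show that each plane has finitely many equilibria and a strictly decreasing area form. Area decrease excludes invariant Jordan curves, and Lemma 8(b) then leaves only equilibria. Lemma 2 handles $u/J=\pm\frac12$.

On $u=0$, the equilibrium equations take the form $Hg_1(J/H)=1=Hg_2(J/H)$, with $g_1,g_2$ analytic on $[0,2]$. Since $g_1(0)=2\gamma\ne b-B=g_2(0)$, there are finitely many solutions.

For the area form, restrict to the invariant three-space $S\in\mathbb R$, $T\in i\mathbb R$. There $v^2=sz$, the field $\mathcal X_1$ preserves volume, and
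$$\operatorname{div}\mathcal X_2=4-4Bz-12\gamma\theta^2-12as+2(B-b)(s+\theta^2).$$
Push volume forward to the $(H,J)$ plane. By the divergence theorem, (9) has divergence $\mathbb E\operatorname{div}\mathcal X_2$ with respect to this measure. From (9), (A2) and (A3),
$$\dot H/H=\mathbb E[4-4Bz-8\gamma(\theta^2+s)+8(a-\gamma)s^2/H]\ge\mathbb E[4-4Bz-16\gamma\theta^2],$$
$$\dot J/J=\mathbb E\big[\tfrac{4s}J-8as+2(B-b)\theta^2+(8a-2B-2b)\tfrac{sz}J\big]\ge\mathbb E\big[\tfrac43-8as+2(B-b)\theta^2\big].$$
Multiply the measure by $H^{-2/3}J^{-1}$. The divergence is then at most
$$-\mathbb E\big[\tfrac43Bz+\tfrac43\gamma\theta^2+2(2a-B+b)s\big]<0.\qquad∎$$

### B.3 The Remaining Singular Directions

**Lemma 5 (Decoupling).** *Modulo hidden rotations, networks near the balanced minimum have coordinates $(\mathbf t,\mathbf c,\mathbf l)$. These describe the top $2\times2$ block, the cross blocks and the lower block. Fix a compact set $\mathcal C$ of values $\mathbf t=(E,p)$ on which $E$ is invertible, and let $h$ be small.*

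*(a) Given $\varrho>0$, suppose $(\mathbf c,\mathbf l)$ starts sufficiently near $0$. While the even iterates of $\mathbf t$ stay in $\mathcal C$, we have $|\mathbf l|\le\varrho$. Moreover, $\mathbf c$, the lower residual block, and the one-step deviation of $\mathbf t$ from the $2\times2$ dynamics are at most $\varrho e^{-ch^2t}$.*

*(b) At $\mathbf t\in\mathcal C$ and $\mathbf c=\mathbf l=0$, the derivative of $F^2$ is block diagonal. After a $\mathbf t$-dependent linear change of $\mathbf c$, its $\mathbf c$ and $\mathbf l$ blocks have norm at most one.*

*Proof.* In this proof we use Frobenius norms, summed over layers.

**Coordinates.** By polar decomposition, each nearby minimizer is a hidden rotation of a unique network $(e^{X_\ell}M^{1/L}e^{-X_{\ell-1}})_\ell$, with $X_\ell$ symmetric and $X_0=X_L=0$. Let $\mathcal J_X$ be the derivative of $\Theta\mapsto W_{L:1}$ there, and let $\mathcal K_X=\mathcal J_X\mathcal J_X^*$. Then
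$$\mathcal J_X^*=e^{\mathcal M_X}\mathcal J_0^*,\qquad(\mathcal M_XG)_\ell=G_\ell X_{\ell-1}-X_\ell G_\ell ,$$
and $\mathcal M_X$ is self-adjoint. At $h=0$, the operator $\mathcal K_0$ equals $L$ on the top block and has spectrum in $(0,L)$ on the others.

The minimizers thus form a normally attracting manifold for gradient flow, and the limit map $\Pi$ of that flow is smooth (Falconer, 1983). As coordinates, take $R=W_{L:1}-M$ and the label $X$ of $\Pi(\Theta)$. Since $D\Pi\,\nabla f=0$, a GD step is
$$R'=R-\eta\mathcal K_XR+O(|R|^2),\qquad X'=X+Q_X(R)+O(|R|^3),\tag{11}$$
with $Q_X$ quadratic.

Suppose $\mathcal K_XR=\lambda R$, and put $g=\mathcal J_X^*R$. Differentiating $D\Pi\,\nabla f=0$ twice gives $2\lambda D^2\Pi[g,g]=-D\Pi\,\nabla^3f[g,g]$. Here $D\Pi$ is the orthogonal projection onto the tangent space of the minimizers. For a tangent vector $e$, we have $\nabla^3f[g,g,e]=\lambda\,\partial_e|\mathcal J^*R|^2$. Hence
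$$\mathcal G_XQ_X(R)=-\tfrac{\eta^2}4\,\partial_X|\mathcal J_X^*R|^2,\tag{12}$$
where $\mathcal G_X\succ0$ is the quotient metric on the minimizers. If the eigenvector equation has an error, (12) has a corresponding error of the same order.

Split $(R,X)$ into blocks $\mathbf t=(R^{\rm t},X^{\rm t})$, $\mathbf c=(r,x)$ and $\mathbf l=(R^{\rm l},X^{\rm l})$. We also use the scaled coordinates of Proposition 1 for $\mathbf t$. Conjugation by $I_2\oplus(-I)$ is a symmetry that negates $\mathbf c$. So $\mathbf t$ and $\mathbf l$ follow their own GD maps up to $O(|\mathbf c|^2)$, and $\mathbf c'$ is odd in $\mathbf c$.

**Contraction of the Cross Blocks.** Linearize in $\mathbf c$ at $\mathbf l=0$, where $R^{\rm t},X^{\rm t}=O(h)$. With the operators evaluated at $h=0$, put
$$\mathbf k=\mathcal M_x\mathcal J_0^*R^{\rm t},\qquad r_*=2(L-\mathcal K_0)^{-1}\mathcal J_0\mathbf k,\qquad\tilde r=r-r_* .$$
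The inverse is taken on the cross blocks, where it is positive definite. Then $R^{\rm t}+r_*$ is an eigenvector of $\mathcal K_x$ with eigenvalue $L$, up to $O(|x|^2)$. Since $(R^{\rm t})'=-R^{\rm t}+O(h^2)$, equation (11) gives
$$\tilde r'=(I-\tfrac2L\mathcal K_0)\tilde r+O(h|\tilde r|+h^2|x|),\qquad x'=x+q+O(h|\tilde r|+h^3|x|).$$
Here $q$ is the part of $Q_x(R^{\rm t}+r_*)$ that is linear in $x$.

Pair (12) with $x$. The derivative on its right side becomes $2\langle G,\mathcal M_xG\rangle$, where $G=\mathcal J_0^*R^{\rm t}+\mathbf k+\mathcal J_0^*r_*+O(|x|^2)$. Therefore
$$2\langle x,\mathcal G_0q\rangle=-\tfrac8{L^2}\big(|\mathbf k|^2+\langle r_*,\mathcal J_0\mathbf k\rangle\big)-2\langle x,D\mathcal G_0[x]\,Q_0(R^{\rm t})\rangle .$$
We control these terms as follows.

- The definition of $r_*$ gives $\langle r_*,\mathcal J_0\mathbf k\rangle\ge0$.
- The upper right block of $\mathbf k_{\ell+1}$ is $R^{\rm t}$ times that of $x_\ell$. Since $E$ is invertible, $|\mathbf k|^2\ge ch^2|x|^2$.
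- The last term telescopes, because $Q_0(R^{\rm t})=(X^{\rm t})'-X^{\rm t}+O(h^3)$.

So define the positive definite form
$$\mathcal V=\langle x,\mathcal G_0x\rangle+2\langle x,D\mathcal G_0[x]X^{\rm t}\rangle+h^{-1}|\tilde r|^2 .$$
It satisfies
$$\mathcal V'-\mathcal V\le-ch^2|x|^2-ch^{-1}|\tilde r|^2+O(h|\tilde r||x|+h^3|x|^2)\le-c'h^2\mathcal V .$$
Together with (11) for the lower block, this proves (b).

For fixed $h$, the contraction persists for the nonlinear map when $(\mathbf c,\mathbf l)$ is small. By (11), $R^{\rm l}$ contracts up to $O(|\mathbf c|^2)$, and $X^{\rm l}$ changes by $O(|R^{\rm l}|^2+|\mathbf c|^2)$ per step. These changes are summable, so (a) follows by induction on $t$. ∎

### B.4 Proof of Theorem 1

**The Invariant Circle.** First let $d=2$. Apply Lemma 6(b) on a small fixed ball about the sink of Lemma 2, in a norm adapted to its linearization. For small $h$, the map $F^2$ keeps the slow variables in this ball, and
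$$L_{\xi\xi}\le1-ch^2,\qquad L_{\psi\xi}=O(h),\qquad L_{\xi\psi},\,L_{\psi\psi}=O(h^5).$$
Lemma 8(a) gives an invariant circle that attracts the whole neighborhood exponentially. The distance to the sink contracts up to an error $O(h^3)$ per step. So on the circle,
$$\theta=\theta_*+O(h),\qquad S,\,T=\sqrt\rho\,\theta_*e^{i\phi}+O(h),\qquad \mu,\,p^\perp=O(h).$$
By (3), $\phi$ changes by $-2h\omega\theta_*+O(h^2)$ in two steps. Since $F=\Sigma+O(h)$, this proves (i) with $\varsigma=-1$. Part (ii) follows from
$$W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top=2h(p_{\ell+1}-p_\ell)+O(h^2).$$

**The Drift.** Write $W_\ell=W_\ell^++W_\ell^-K$, and put
$$\mathcal A_\ell^\pm=\operatorname{Im}\big[(W^\pm_\ell(t+2)-W^\pm_\ell(t))\,\overline{W_\ell^\pm(t+1)}\big].$$
Each GD step is orthogonal to the hidden rotations, which means that
$$\langle W_\ell'-W_\ell,\,iW_\ell\rangle=\langle W'_{\ell+1}-W_{\ell+1},\,W_{\ell+1}i\rangle.$$
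Adding this over two steps gives the exact identity
$$\mathcal A^+_{\ell+1}-\mathcal A^+_\ell=\mathcal A^-_{\ell+1}+\mathcal A^-_\ell.\tag{13}$$
To evaluate it, we may assume that $\Theta(t)$ lies on the section of B.1.

Near the circle $v=O(h)$, so $W_\ell^+(t+2)-W_\ell^+(t)=O(h^3)$. Thus $\mathcal A_\ell^+$ is the two-step increment of $\vartheta_\ell=\arg W_\ell^+$, up to $O(h^4)$. Also,
$$W_\ell^-(t+1)=h(n_\ell-1)S+O(h^2),\qquad W^-_\ell(t+2)-W^-_\ell(t)=-2i\omega\theta_*h^2(n_\ell+1)S+O(h^3).$$
Hence $\mathcal A^-_\ell=-2\rho\omega\theta_*^3h^3(n_\ell^2-1)+O(h^4)$.

Define $\chi_\ell=\sum_{m\le\ell}(\vartheta_m-\operatorname{av}\vartheta)$, with the arguments lifted along the trajectory. This is the accumulated hidden rotation up to $O(h)$, and $\chi_0=\chi_L=0$. By (13), the second difference in $\ell$ of its two-step increment is
$$-2\rho\omega\theta_*^3h^3(n_\ell^2+n_{\ell+1}^2-2)+O(h^4).$$
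The sequence $2m_\ell(m_\ell-1)/(L^2-1)$ vanishes at $0$ and $L$. Its second difference is
$$\frac{24(\ell-L/2)^2+8-2L^2}{L^2-1}=n_\ell^2+n_{\ell+1}^2-2 .$$
Inverting the second difference proves (iii).

**Equal Singular Values.** Every compact invariant set in the attracting neighborhood lies on the circle. If $\delta=0$, conjugation by a rotation moves the circle within that neighborhood, and hence onto itself. So the circle is a single conjugation orbit. The same argument shows that $\mathcal T\circ F$ preserves it. Conjugation and $\mathcal T$ preserve the loss and the singular values of $W_{L:1}$. These quantities are therefore constant on the union of the circle and its image under $F$.

**General $d$.** Apply Lemma 5(a) with $\varrho\ll h^5$. The top block stays in the attracting neighborhood. It converges to the circle, since its errors decay exponentially.

Choose a section that is a product of block sections on $\mathbf c=0$. The hidden rotation at each step is then a rotation of the top plane, up to an exponentially small error. Summable errors in a product of orthogonal matrices contribute a convergent factor, whose limit is $O_\ell$.

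The symmetries of B.1 give the circles with $T\approx-S$ or $\theta<0$, for which the calculation is the same up to signs. Let $\mathcal B$ be the set of initializations whose trajectories enter one of these open attracting neighborhoods. It is open, also jointly with $\delta$. ∎

### B.5 Proof of Theorem 2

Here $\delta=0$. We fix $h$ first and then choose $\mathcal U$ so small that Lemma 5 applies, with $\varrho$ as small as needed. Since $F$ is polynomial and $DF(0)=I$, preimages of null sets are null. So it suffices to treat initializations in $\mathcal U$.

**Step 1: Leaving the Aligned Cycle.** On the invariant plane $S=0$, $p=0$, we have $F^2=\mathrm{id}+2h^2\nabla\Psi+O(h^3)$, where
$$\Psi=\mu^2+\theta^2-a\mu^4-2\kappa\mu^2\theta^2-\gamma\theta^4 .$$
Since $\gamma<\kappa<a$, the critical points are the origin, the saddles $(\pm(2a)^{-1/2},0)$, and the maxima $(0,\pm(2\gamma)^{-1/2})$. The saddles persist on the invariant real axis and give the aligned cycle.

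In the full top block, $D\mathcal X_1$ vanishes along this axis. By (6), the quadratic part of $\Psi$ at a saddle $\mu_0$ is
$$-2(\mu-\mu_0)^2+(1-\kappa/a)\theta^2-2s+2\mu_0^2|p|^2 .$$
So the cycle is hyperbolic in the top block. Its unstable manifold is one-dimensional and lies in the plane.

A narrow cone about the $\theta$ direction is preserved and expanded in a neighborhood whose size does not depend on $h$. Each unstable branch leaves this neighborhood with $\Psi$ above its saddle value by a fixed amount. It then follows the gradient flow into a small neighborhood of a maximum. Up to conjugation by $K$, that maximum is $\xi_0$.

By Lemma 7, almost every trajectory from $\mathcal U$ leaves a fixed small neighborhood of the cycle. As $\mathcal U$ shrinks, the exit points approach the unstable manifold. Hence almost every trajectory from $\mathcal U$ reaches a small neighborhood of $\xi_0$.

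**Step 2: Possible Limits.** Consider the region where $(H,J,u)\in\mathcal R$ and $N\le N_0$, for a small fixed $N_0$. By Lemmas 1 and 3, the averaged field points strictly inward on its boundary. Replace the defining first integrals by their corrections from Lemma 6(a). The resulting region is forward invariant under $F^2$, and in it eventually $N=O(h)$.

At late times, $(H,J,u)$ therefore follows (9) with error $O(h^{1/2})$ on bounded intervals of slow time. Take any sequence of such trajectories with $h\to0$. Every Hausdorff limit of their sets of limit points is compact, invariant and internally chain transitive for (9). By Lemma 4 it is a single equilibrium.

It follows that, for small $h$, every trapped trajectory eventually stays in a prescribed small neighborhood of one equilibrium. If that equilibrium is a wave, the trajectory belongs to $\mathcal B$. We show that the other cases occur on null sets.

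**Step 3: Equilibria with $u=0<J$.** Write $Z_\pm=r_\pm e^{i(\beta\pm\phi)}$, and use the slow coordinates
$$\xi=(H,r_+,r_-,\beta,\mu,y,\zeta e^{-i\beta}).$$
By symmetry, the averaged field $\bar{\mathcal X}$ does not depend on $\beta$. By (10), its derivative at the equilibrium has the eigenvalue $\Upsilon>0$.

Apply Lemma 6(b) and lift the angles to $\mathbb R$. In the coordinates $(\xi,h^2\psi)$,
$$DF^2=I+2h^2\operatorname{diag}(D\bar{\mathcal X}(\xi),0)+O(h^3).$$
Split off the spectral subspace of the eigenvalues with positive real part. The projection onto it annihilates both angle directions, so it is bounded on the lifted neighborhood. In adapted norms, Lemma 7 applies with $\lambda$ of order $h^2$, on a neighborhood independent of $h$. Only a null set of trajectories stays there forever.

**Step 4: The Equilibrium $\xi_0$.** Let $g=J-|\zeta|^2$. By (9), (A1) and the proof of Lemma 1, the quadratic part of $\mathbb E\mathcal X_2g$ at $\xi_0$ is
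$$\pi(0)J/\gamma+8\mathcal D(i\theta,\zeta K).$$
This is positive definite in $(S,T,\zeta)$.

The corrected function $g^h$ and the remainder in Lemma 6(a) are even in $(S,T,\zeta)$, and they vanish when these variables do. Hence, in a neighborhood independent of $h$,
$$g^h\circ F^2-g^h\ge ch^2(J+|\zeta|^2).\tag{14}$$
The errors from Lemma 5 are summable and $g^h$ is bounded. So a trajectory that stays in this neighborhood has $(S,T,\zeta)\to0$.

On $S=T=\zeta=0$ we have $\mathcal X_1=0$, and $\xi_0$ is a sink of $\mathcal X_2$. There $F^2$ is a local contraction, so the top block converges to its fixed point. By (14), the derivative of $F^2$ at that point expands the positive values of a quadratic form by a factor greater than one. It therefore has an eigenvalue outside the unit circle. By Lemma 7, this case is also null. ∎

### B.6 Proof of Corollary 1

For $\tau=0$, the layers stay equal and diagonal. After rescaling, entry $j$ follows
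$$g(x)=x+\eta_jx^{L-1}(1-x^L),\qquad\eta_j=\eta\sigma_j^{2-2/L},$$
from a point of $(0,1)$.

Suppose $\eta_j\le2/L$. For $0<x\le1$ we have $g(x)^L\le x^Le^{2(1-x^L)}\le e/2<3/2$. For $1<x^L\le3/2$ we have $0<g(x)<x$. So $[0,(3/2)^{1/L}]$ is invariant.

A two-cycle $\{x,e^{2r}x\}$ with $r>0$ must satisfy $x^L=e^{-Lr}\cosh((L-1)r)/\cosh((2L-1)r)$. Substituting this into $g(x)=e^{2r}x$ gives
$$\eta_j=\frac{2\sinh r\,\cosh((2L-1)r)}{\sinh Lr}\left(\frac{\cosh((2L-1)r)}{\cosh((L-1)r)}\right)^{1-2/L}>\frac{2r}{\tanh Lr}>\frac2L .$$
So there is no two-cycle. By Lemma 8(c), every positive orbit in the interval converges. The limit is $1$, because $g(x)>x$ near $0$. This settles $j\ge3$.

For $j\le2$, the orbit enters $[\frac12,(3/2)^{1/L}]$. By compactness and the case $\varepsilon=0$, for small $\varepsilon$ it then enters a fixed small neighborhood of $1$. The flip bifurcation there is supercritical because $a>0$. So the orbit converges to the two-cycle unless it lands exactly on $1$, which excludes countably many $\alpha$. This proves part 1.

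Part 2 follows from Theorem 2, since a neighborhood of the unperturbed initialization is mapped into $\mathcal U$. Part 3 follows from Fatou's lemma and the joint openness of $\mathcal B$ in $(\Theta,\delta)$. ∎

### B.7 Auxiliary Results

**Lemma 6 (Averaging).** *The following hold on compact subsets of $\{\theta>0,\ H>0\}$, with derivatives.*

*(a) Each smooth first integral $g$ of $\mathcal X_1$ has a correction $g^h=g+O(h)$ such that*
$$g^h\circ F^2=g^h+2h^2\,\mathbb E\mathcal X_2g+O(h^3).$$

*(b) Suppose first integrals $\xi$ and the angle of the circle action form coordinates. Then there are coordinates $(\xi,\psi)$, with $\xi$ changed by $O(h)$, in which $F^2$ is*
$$\xi'=\xi+2h^2\bar{\mathcal X}(\xi)+h^3g_1(\xi,h)+O(h^5),\qquad\psi'=\psi+hg_2(\xi,h)+O(h^5).$$
*Here $\bar{\mathcal X}$ is the averaged field, and $g_1,g_2$ are smooth.*

*Proof.* By Proposition 1, $F^2=\exp(2h\mathcal X_1+2h^2\mathcal X_2)+O(h^3)$. For a smooth function $G$, put
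$$\widetilde G=\frac1{2\pi\omega}\int_0^{2\pi}\phi\,\Big(\frac{G-\mathbb EG}\theta\Big)\circ\mathrm{rot}_\phi\,d\phi ,$$
where $\mathrm{rot}_\phi$ is the circle action. Integration by parts gives $\mathcal X_1\widetilde G=G-\mathbb EG$. For (a), take $g^h=g-h\widetilde{\mathcal X_2g}$.

For (b), first choose $\psi$ to advance uniformly under $\mathcal X_1$. If $h^jG$ is the first $\psi$-dependent term in $\xi'$, replace $\xi$ by $\xi-\frac12h^{j-1}\widetilde G$. This replaces $G$ by its mean and leaves lower orders unchanged. Then do the same for $\psi'$ at order $h^j$. Repeat for $j=2,3,4$. ∎

**Lemma 7 (Null Sets).** *Let $\Phi$ be $C^1$ on a closed convex subset of $\mathbb R^j\times\mathbb R^m$, $j\ge1$, that is bounded in the first factor. Suppose that for some $\lambda>0$,*
$$\|D\Phi-\operatorname{diag}(P,Q)\|\le\lambda/4,\qquad|Px|\ge(1+3\lambda)|x|,\qquad\|Q\|\le1+\lambda ,$$
*where $P$ is constant. Then the points whose orbits never leave the set form a null set.*

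*Proof.* For a pair of such orbits, the condition $|\Delta y|\le|\Delta x|$ is preserved. Under it, $|\Delta x|$ grows by a factor of at least $1+2\lambda$ per step. So each slice $y=\text{const}$ contains at most one such point. These points form a closed set, and Fubini's theorem applies. ∎

In each application in B.5, Lemma 5(b) lets us include the small variables $(\mathbf c,\mathbf l)$ in the second factor.

**Lemma 8 (Cited Results).**

*(a) (Hairer et al., 2006, Theorem XII.3.1.) Let $\psi'=\psi+g_2(\psi,\xi)$, $\xi'=g_1(\psi,\xi)$ map $\mathbb R\times(\text{a closed ball})$ into itself. Let $L_{\psi\psi},L_{\psi\xi}$ be Lipschitz constants of $g_2$ in $\psi$ and $\xi$, and let $L_{\xi\psi},L_{\xi\xi}$ be those of $g_1$. If*
$$L_{\psi\psi}+L_{\xi\xi}+2\sqrt{L_{\psi\xi}L_{\xi\psi}}<1,$$
*then there is an invariant Lipschitz graph over $\psi$. The vertical distance to it contracts by a fixed factor at each step. For a periodic map, the graph is periodic.*

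*(b) (Benaïm, 1999, §§5–6.) A compact invariant set of a flow is internally chain transitive if any two of its points are joined by arbitrarily accurate pseudo-orbits within it. Such a set is connected and contains no proper attractor or repeller. If a continuous function increases strictly along orbits outside a compact invariant set on which it takes finitely many values, then the chain transitive set lies in one level of that invariant set. For a planar flow with isolated equilibria, each point of an internally chain transitive set is an equilibrium, is periodic, or lies on a cycle of connecting orbits.*

*(c) (Coppel, 1955.) If a continuous self-map of a compact interval has no two-cycle, then every orbit converges to a fixed point.*
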